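# A Short Proof of the Fine-Tuning and Retraining Bounds for Dynamic Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic recommender system can absorb new data by fine-tuning or by retraining. Yoo et al. (WWW 2024) compare these strategies through two generalization bounds under distribution shift. We give a short, self-contained proof that uses only the triangle, Jensen and Markov inequalities. Up to an additive constant, the training objective is uniformly close to the excess test loss. This gives a deterministic bound, to which a single tail estimate is then applied.

The published statements need a correction. They omit the expected uniform deviation of the empirical loss, and we show that they are false as printed. We prove both bounds with this term restored, with the same shift terms and a smaller confidence term. We also recover the printed bounds, constants included, whenever the tail estimate asserted in the original proof holds, and under explicit conditions on the omitted term. For fine-tuning, this recovery requires at least two updates, and that restriction is necessary.

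## 1 Introduction

User preferences drift, so a deployed recommender must be updated. Yoo et al. [12] base their fair dynamic recommender FADE on an analysis of two update strategies. Their main theoretical result (Theorems 3.1 & 3.2 of [12]) says that fine-tuning discounts old distribution shifts geometrically, whereas retraining can have a smaller learning error.

A proof of such bounds faces three challenges.

**(C1) Distribution shift.** Training losses must be compared with a test loss whose optimum is different.

**(C2) Unattained infima.** No loss is assumed to have a minimizer. The proof in [12] therefore carries two families of auxiliary near-minimizers through its estimates, and it uses continuity of probability twice.

**(C3) Non-additive losses.** A loss with a fairness term need not be an average over interactions. For concentration, [12] invokes a theorem of Maurer and Pontil [8], which is proved by the entropy method.

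Our contributions are as follows.

- **Proof.** We settle (C1) and (C2) together, by one inequality that holds for every dataset (Lemma A.1). No auxiliary sequences or limits of events are needed. A short martingale computation settles (C3) (Lemma A.2), so no concentration theorem is imported. The whole proof is §A.2.
- **Bounds.** Theorems 3.1 & 3.2 hold under the assumptions used in [12]. They contain a mean term that [12] drops. Proposition 3.3 derives the printed bounds under additional conditions.
- **Counterexamples.** The printed bounds cannot be proved without some such condition. One family of finite examples shows why (§4).

## 2 Problem Definition

This section fixes the notation, recalls the published bounds, and states our goal.

**Notations.** A model $W$ is trained on datasets $\mathcal D_0,\dots,\mathcal D_{T-1}$ and tested in period $T\ge1$, which is called $t_{\rm te}$ in [12]. The dataset sizes satisfy $m_0\ge m_1=\dots=m_{T-1}$ and $m_0\ge2$. We write $M=m_0+(T-1)m_1$ and fix $\delta\in(0,1)$. Unmarked sums run over $0\le t<T$. Table 1 collects the other symbols.

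*Table 1: Symbols.*

| Symbol | Description |
|---|---|
| $\widehat L_t$, $\;L_t=\mathbb E\widehat L_t$ | Empirical and true loss in period $t$ |
| $L_t^*=\inf L_t$, $\;g_t=L_t-L_t^*$ | Optimal loss and excess loss |
| $Z_t=\sup_W\lvert\widehat L_t(W)-L_t(W)\rvert$ | Uniform deviation |
| $\mu_t=\mathbb EZ_t$ | Mean uniform deviation |
| $s_t=\sqrt{(\log m_t)/m_t}$ | Fluctuation scale |

**Distribution shift.** The shift measure of [12] is $d_t=h_t+c_t$, the sum of a discrepancy distance [7] and a combined error [1]. Written in terms of excess losses, these are

$$h_t=\sup_{W,W'}\Big||g_t(W)-g_t(W')|-|g_T(W)-g_T(W')|\Big|,\qquad c_t=\inf_W\big(g_t(W)+g_T(W)\big).$$

**Training objectives.** Both strategies minimize $\sum\alpha_t\widehat L_t$ for positive weights that sum to one (see §A.1). For a fine-tuning parameter $\gamma\in(0,1)$, the weights are

$$\alpha^{\rm ft}_0=\gamma^{T-1},\qquad \alpha^{\rm ft}_t=(1-\gamma)\gamma^{T-t-1}\quad(t\ge1),\qquad \alpha^{\rm rt}_t=\frac{m_t}{M}.\tag{1}$$

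We abbreviate

$$d_\alpha=\sum\alpha_td_t,\qquad Z_\alpha=\sum\alpha_tZ_t,\qquad \mu_\alpha=\sum\alpha_t\mu_t,\qquad \sigma_\alpha^2=\sum\alpha_t^2s_t^2.$$

An *$\epsilon$-minimizer* is a model whose training objective is within $\epsilon$ of the infimum. Suppose training returns an $\epsilon$-minimizer $W^\epsilon$ for each rational $\epsilon>0$. Following [12], the *best possible loss* is $L^\alpha=\inf_\epsilon L_T(W^\epsilon)$. We denote it by $L^{\rm ft}$ or $L^{\rm rt}$ for the weights (1). The family $(W^\epsilon)$ is arbitrary but given. Optimizing over it too would return $L_T^*$ regardless of the data, since $\epsilon$ may be large.

**The published bounds.** Theorems 3.1 & 3.2 of [12] assert that, with probability at least $1-\delta$,

$$L^\alpha\le L_T^*+2d_\alpha+4S\sqrt{\log(2/\delta)},\tag{2}$$

where $S$ is given, for the two strategies, by

$$S_{\rm ft}^2=\gamma^{2T-2}s_0^2+\frac{(1+\gamma)(1-\gamma^{2T-4})}{1-\gamma}\,s_1^2,\qquad S_{\rm rt}^2=\frac{\log m_0}{M}.$$

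**Problem 1.** ***Input:*** the assumptions in §A.1. ***Output:*** an elementary proof of valid bounds on $L^{\rm ft}$ and $L^{\rm rt}$, together with conditions under which they give (2).

## 3 One Argument for Both Strategies

We state the two bounds in §3.1 and relate them to the published form in §3.2.

### 3.1 Fine-Tuning v.s. Retraining

**Theorem 3.1 (Fine-tuning).** *Under Assumptions 1–4, with probability at least $1-\delta$,*

$$\begin{aligned}L^{\rm ft}\le{}& L_T^*+2\gamma^{T-1}(d_0+\mu_0)+2\sum_{t=1}^{T-1}(1-\gamma)\gamma^{T-t-1}(d_t+\mu_t)\\&+\sqrt{8\Big(\gamma^{2T-2}s_0^2+\frac{(1-\gamma)(1-\gamma^{2T-2})}{1+\gamma}\,s_1^2\Big)\log\frac1\delta}.\end{aligned}$$

**Theorem 3.2 (Retraining).** *Under Assumptions 1–3 and 5, with probability at least $1-\delta$,*

$$L^{\rm rt}\le L_T^*+\frac2M\sum_{t=0}^{T-1}m_t(d_t+\mu_t)+\sqrt{\frac{8\log m_0}{M}\log\frac1\delta}.$$

Both theorems are proved in §A.2. Their shift terms are exactly those of [12], so the geometric discounting of old shifts under fine-tuning is unaffected. The learning error now has two parts: a mean, which reflects the capacity of the model class, and a fluctuation about that mean.

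### 3.2 Recovering the Published Form

The proof in [12, §A.2] rests on the estimate

$$\mathbb P\{Z_\alpha\ge x\}\le2\exp\big(-x^2/(4\sigma_\alpha^2)\big)\qquad(x>0).\tag{3}$$

However, the theorem cited for it [8] bounds the tail of $Z_\alpha-\mu_\alpha$, and the assumptions do not control $\mu_\alpha$. Our argument gives (2) if (3) is granted, and also if the mean is controlled directly.

**Proposition 3.3.** *Consider retraining, or fine-tuning with $T\ge3$, under the assumptions above. Then (2) holds with probability at least $1-\delta$ if any one of the following is true:*

*(a) the estimate (3) holds;*

*(b) $\mu_\alpha\le S\sqrt{\log4}$;*

*(c) $m_1\ge3$, $\mu_t\le s_t$ for all $t<T$, and, in the case of retraining, $m_0\ge36(T-1)^2m_1$.*

The proof is in §A.3. Part (a) takes the same probabilistic input as the original argument and reaches the same conclusion.

Part (c) makes two informal conventions of [12] precise. The first is that the constant $\varsigma$ in Assumption 3, normalized to one, plays the role of a VC-type capacity. This corresponds to $\mu_t\le\varsigma s_t$. The second is that $m_1\ll m_0$.

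## 4 Counterexamples

We use one construction to answer three questions.

- **RQ1.** Does (2) follow from the assumptions alone?
- **RQ2.** If $\mu_t\le s_t$, does the printed fine-tuning bound hold for $T=2$?
- **RQ3.** If $\mu_t\le s_t$, does the printed retraining bound hold for every $T$?

Each answer is no, and in each example (2) fails with probability one.

### 4.1 Settings

We adapt the standard example of fitting random labels. Let $m_1\ge3$. Each tuple $(x,y)$ consists of a prescribed item $x$ and an independent uniform label $y\in\{\pm1\}$. Different periods use disjoint sets of items.

A *sign model* assigns $W(x)\in\{\pm1\}$ to each item and has loss $1-yW(x)$. One further model has constant loss $1-\kappa$, where $0<\kappa<1$. Empirical losses are averages over tuples.

Every sign model has true loss $1$ in every period, so $d_t=0$ and $L_T^*=1-\kappa$. Flipping one label changes $Z_t$ by at most $2/m_t$. Given the other tuples, the centered moment generating function of $Z_t$ is therefore at most $\cosh(\lambda/m_t)\le e^{\lambda^2/(2m_t^2)}$. Since $\log m_t\ge1$, Assumptions 1–3 hold.

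Predicting each item's majority label gives $\widehat L_t=1-Z_t$ in all periods at once. The best sign model thus has training objective $1-Z_\alpha$. Let training return an exact minimizer. If $Z_\alpha>\kappa$, every minimizer is a sign model, and hence

$$L^\alpha-L_T^*=\kappa.$$

To refute (2), it suffices to keep $Z_\alpha>\kappa$ while $S\to0$.

### 4.2 The Mean Term (RQ1)

Give every tuple its own item, so that $Z_t\equiv1>\kappa$. Fix $T\ge2$ and $\gamma$, and let $m_1\to\infty$ with any $m_0\ge m_1$. Then $S_{\rm ft}\to0$ and $S_{\rm rt}\to0$, so both printed bounds fail. Here $\mu_\alpha=1$, and $\kappa$ can be arbitrarily close to $1$. The term $2\mu_\alpha$ in our theorems is therefore necessary up to a factor of two.

### 4.3 The Number of Periods (RQ2 and RQ3)

Use a single item per period, and take $m_1=3$ and $\kappa=1/7$. Now $Z_t$ is the absolute value of the mean label, so $\mu_t\le m_t^{-1/2}\le s_t$. Also $Z_t\ge1/3$ for $t\ge1$. Consequently $Z_\alpha\ge1/6>\kappa$ whenever $\alpha_0\le1/2$.

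For RQ2, take $T=2$ and $\gamma=1/2$. Then $\alpha_0=1/2$, and $S_{\rm ft}=s_0/2\to0$ as $m_0\to\infty$. At $T=2$ the printed coefficient of $s_1^2$ vanishes, whereas the correct geometric sum in Theorem 3.1 equals $(1-\gamma)^2$.

For RQ3, fix any $m_0\ge3$ and let $T\to\infty$. Then $\alpha_0\to0$ and $S_{\rm rt}\to0$.

## 5 Related Work

**Learning under distribution shift.** The closest work is [12], whose proof generalizes the multi-source analysis of Ben-David et al. [1]. We know of no other proof of its two bounds. The comparison $|g_t-g_T|\le d_t$, and the triangle-inequality idea behind it, come from these two papers. In [12] the comparison carries an auxiliary error $1/k$.

It is classical that minimizing a uniform approximation costs twice the approximation error. Huang and Wang [4] state this principle modulo additive constants, and develop rules for comparing and averaging excess losses. Excess losses are also compared across domains by Hanneke and Kpotufe [3]. Our simplification is to apply the principle once, to shift and sampling error together, before any probability enters.

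Related analyses of drift use Rademacher complexity [11] or obtain fast rates under curvature conditions [2]. Multi-source discrepancy bounds appear in [6]. These works use hypotheses and shift measures that differ from those here.

**Concentration for unbounded functions.** Subgaussian versions of the bounded difference inequality are due to Meir and Zhang [10], Kontorovich [5], and Maurer and Pontil [8]. We claim no novelty for Lemma A.2. Its proof is the Azuma–Hoeffding–McDiarmid martingale argument [9], with Jensen's inequality used as in [5]. This elementary route suffices because Assumption 3 bounds the influence of each tuple separately.

## 6 Conclusion

The fine-tuning and retraining bounds follow from one deterministic approximation and one martingale estimate. The argument is self-contained, preserves the shift terms of [12], and improves the confidence term. It also restores a mean term without which the statements are false. The printed forms follow under each of the conditions in Proposition 3.3.

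## A Theoretical Analyses

### A.1 Assumptions

We keep the numbering of [12]. As there, the random quantities involved are taken to be measurable.

**Assumption 1 (Independence).** The training tuples are mutually independent.

The wording in [12] mentions independence within each period, but the concentration step there needs it across periods too. The remark at the end of §A.3 treats the weaker reading.

**Assumption 2 (Infima).** Each $L_t^*$ is finite. It need not be attained.

**Assumption 3 (Influence of one tuple).** Let $z$ be a tuple of $\mathcal D_t$, and let $\mathbb E_z$ average over $z$ alone. Then, almost surely,

$$\mathbb E_z\,e^{\lambda(Z_t-\mathbb E_zZ_t)}\le\exp\Big(\frac{\lambda^2\varsigma^2s_t^2}{2m_t}\Big)\qquad(\lambda\in\mathbb R).$$

As in [12], the loss is scaled so that $\varsigma=1$.

**Assumption 4 (Fine-tuning).** Fine-tuning minimizes $\ell_{T-1}$, where $\ell_0=\widehat L_0$ and $\ell_t=(1-\gamma)\widehat L_t+\gamma\ell_{t-1}$.

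**Assumption 5 (Retraining).** Retraining minimizes $M^{-1}\sum m_t\widehat L_t$.

Expanding these two objectives gives the weights (1).

### A.2 Proofs of Theorems 3.1 & 3.2

We may assume that all $d_t$ and $\mu_t$ are finite, since otherwise the theorems are vacuous.

**Lemma A.1.** *For every realization of the data, every $\epsilon$-minimizer $W$ satisfies $g_T(W)\le\epsilon+2d_\alpha+2Z_\alpha$. Consequently,*

$$L^\alpha\le L_T^*+2d_\alpha+2Z_\alpha.\tag{4}$$

*Proof.* Excess losses are nonnegative, so for any models $V,V'$,

$$g_T(V)\le|g_T(V)-g_T(V')|+g_T(V')\le h_t+g_t(V)+g_t(V')+g_T(V').$$

Taking the infimum over $V'$ gives $g_T\le g_t+d_t$. By symmetry, $|g_t-g_T|\le d_t$. Hence $f=\sum\alpha_t(\widehat L_t-L_t^*)$ is everywhere within $\Delta=d_\alpha+Z_\alpha$ of $g_T$. Since $f$ is the training objective minus a constant, and $\inf g_T=0$,

$$g_T(W)\le f(W)+\Delta\le\inf f+\epsilon+\Delta\le\epsilon+2\Delta.\qquad\square$$

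**Lemma A.2.** *With probability at least $1-\delta$, we have $Z_\alpha\le\mu_\alpha+\sigma_\alpha\sqrt{2\log(1/\delta)}$.*

*Proof.* List the tuples as $X_1,\dots,X_M$, and put $R_i=Z_\alpha-\mathbb E_{X_i}Z_\alpha$. If $X_i$ belongs to period $t$, then $R_i=\alpha_t(Z_t-\mathbb E_{X_i}Z_t)$. Assumption 3 thus gives $\mathbb E_{X_i}e^{\lambda R_i}\le e^{\lambda^2v_i/2}$, where $v_i=\alpha_t^2s_t^2/m_t$. The numbers $v_i$ sum to $\sigma_\alpha^2$.

By independence,

$$D_i:=\mathbb E[Z_\alpha\mid X_{\le i}]-\mathbb E[Z_\alpha\mid X_{<i}]=\mathbb E[R_i\mid X_{\le i}].$$

Jensen's inequality therefore yields

$$\mathbb E[e^{\lambda D_i}\mid X_{<i}]\le\mathbb E[e^{\lambda R_i}\mid X_{<i}]\le e^{\lambda^2v_i/2}.$$

The $D_i$ sum to $Z_\alpha-\mu_\alpha$. Applying the last bound for $i=M,\dots,1$ gives $\mathbb Ee^{\lambda(Z_\alpha-\mu_\alpha)}\le e^{\lambda^2\sigma_\alpha^2/2}$. Markov's inequality with $\lambda=x/\sigma_\alpha^2$ then gives

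$$\mathbb P\{Z_\alpha-\mu_\alpha>x\}\le e^{-x^2/(2\sigma_\alpha^2)}.$$

Take $x=\sigma_\alpha\sqrt{2\log(1/\delta)}$. $\square$

*Proof of Theorems 3.1 & 3.2.* By the two lemmas, with probability at least $1-\delta$,

$$L^\alpha\le L_T^*+2(d_\alpha+\mu_\alpha)+\sqrt{8\sigma_\alpha^2\log(1/\delta)}.\tag{5}$$

It remains to insert the weights (1), for which

$$\sigma_{\rm ft}^2=\gamma^{2T-2}s_0^2+\frac{(1-\gamma)(1-\gamma^{2T-2})}{1+\gamma}\,s_1^2,\qquad \sigma_{\rm rt}^2=\frac{\sum m_t\log m_t}{M^2}\le\frac{\log m_0}{M}.\qquad\square$$

### A.3 Proof of Proposition 3.3

First, $\sigma_\alpha\le S$. For retraining this was just shown. For fine-tuning with $T\ge3$, we have $\gamma^{2T-4}\le\gamma$, so

$$\frac{(1-\gamma)(1-\gamma^{2T-2})}{1+\gamma}\le1\le\frac{(1+\gamma)(1-\gamma^{2T-4})}{1-\gamma}.$$

This also shows that $s_1\le S_{\rm ft}$.

(a) Take $x=2\sigma_\alpha\sqrt{\log(2/\delta)}$ in (3), and apply (4).

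(b) Since $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$, the learning error in (5) is at most

$$2S\Big(\sqrt{2\log2}+\sqrt{2\log(1/\delta)}\Big)\le4S\sqrt{\log(2/\delta)}.$$

(c) We verify (b). The function $(\log m)/m$ decreases for $m\ge3$, so fine-tuning has $\mu_\alpha\le s_1\le S_{\rm ft}$. Retraining has

$$\mu_\alpha\le\frac{\sqrt{\log m_0}}{M}\big(\sqrt{m_0}+(T-1)\sqrt{m_1}\big)\le\frac76\cdot\frac{\sqrt{m_0\log m_0}}{M}\le\frac76\,S_{\rm rt},$$

and $(7/6)^2<\log4$. $\square$

**Remark (Two literal readings of [12]).**

(i) Suppose tuples are independent only within periods, and $m_1\ge3$. The proof of Lemma A.2 still gives $\mathbb Ee^{\lambda(Z_t-\mu_t)}\le e^{\lambda^2s_t^2/2}$ for each $t$. Put $\bar s=\sum\alpha_ts_t$. By convexity,

$$\mathbb Ee^{\lambda(Z_\alpha-\mu_\alpha)}\le\sum\frac{\alpha_ts_t}{\bar s}\,\mathbb Ee^{\lambda\bar s(Z_t-\mu_t)/s_t}\le e^{\lambda^2\bar s^2/2}.$$

Thus (5) holds with $\bar s$ in place of $\sigma_\alpha$. Since $\bar s\le s_1\le S_{\rm ft}$ for $T\ge3$, Proposition 3.3 is unchanged for fine-tuning. Part (a) uses no independence for either strategy.

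(ii) The weighted lemma in [12, §A.2] prints its hypothesis as $\sum\alpha_tL_t(W)\le\epsilon+\inf\sum\alpha_t\widehat L_t$, although its proof uses the empirical loss on the left, as we do. Lemma A.1 covers the printed hypothesis too, because under it

$$g_T(W)\le\sum\alpha_tg_t(W)+d_\alpha\le\inf f+\epsilon+d_\alpha\le\epsilon+2\Delta.$$
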